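# A Short Proof of the Makespan Bound for Multi-Agent Maze Traversal with Local Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rau et al. gave a distributed algorithm by which $n$ synchronous agents, entering an unknown connected graph one at a time at a leaf, travel to an undisclosed goal using local communication. They proved that if the underlying single-agent solver first reaches a neighbor of the goal at time $k_g-1$, then all agents arrive without collisions by time $k_g+2(n-1)$. We give a shorter proof for the same algorithm under the same assumptions. Each edge between visited nodes is directed towards the endpoint that the solver visited more recently. A single induction shows that every follower is joined to its leader by a directed path of one or two edges. The bound then follows by considering the follower whose node was visited most recently. In the same setting, the argument also yields the exact makespan, its asymptotic optimality, and a bound of $k_g$ on the number of moves of each agent.

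## 1 Introduction

Robots in caves or pipes must often find a destination without a map, while sharing narrow passages and hearing only nearby robots. Multi-Agent Maze Traversal (MAMT) models this task on a graph. Unlike in classical multi-agent path finding [10], neither the graph nor the location of the goal is known in advance.

For trees, MAMT has been addressed with global communication [8] and with local communication [2]. In [2], one agent, the *head*, runs a single-agent solver and passes its role to any agent in its way, while the others follow. Rau et al. [9] extend this approach to graphs with cycles and prove the makespan bound stated above. Theirs is the only proof we know of. It rests on five lemmas, four of them proved by induction on time. A further induction, over the agents, contains a descent through the tree of leader–follower relations.

Related arguments appear in other swarm problems. Hsiang et al. [6] analyze dispersion through a door by showing that each follower is adjacent to the cell its predecessor has just left. Derakhshandeh et al. [3] combine an adjacency invariant with a spanning forest of followers. Our proof draws instead on two familiar ideas from routing and random walks. One is to rule out cycles by assigning heights to nodes [5]. The other is to order nodes by their latest visit, as in last-exit trees [1,7] and in routing by encounter ages [4].

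This paper makes three contributions, all in the model of [9]. (i) We prove the makespan bound and the absence of collisions [9, Theorem 1 and Corollary 1] from one lemma. Without its edge directions, this lemma collects facts from Lemmas 1, 3 and 4 of [9], which we reprove, and our collision argument is essentially theirs. The new step is to direct the edges by last-visit times. This makes the leadership tree (Lemma 5 there), the separate analysis of first visits (Lemma 2), the claim that competitors share a leader, and the descent unnecessary. (ii) We determine the makespan exactly, which gives the comparison with full-knowledge agents [9, Theorem 2]. (iii) We bound the number of moves of each agent.

Section 2 recalls the model, Section 3 states and analyzes the algorithm, and Section 4 concludes.

## 2 Problem Formulation

We use the model of [9]. The maze is a connected undirected graph with a start node $s$, which is a leaf, and a goal node $g\neq s$. There are $n$ totally ordered agents. Agent $a$ is at node $v_a[k]$ at time $k\in\mathbb N_0$, and its *previous node* is $v_a^{prev}[k]=v_a[k-1]$. We drop $k$ where no confusion can arise.

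All agents start at $s$, and only the first is *active*. Between times $k$ and $k+1$, each active agent stays or crosses one edge. If an active agent leaves $s$, the next inactive agent, if any, is activated there and counts as active from time $k+1$.

A node other than $g$ is *occupied* if it holds an active agent. The goal always counts as unoccupied. Two kinds of *conflict* are forbidden between distinct agents $a,b$ that are active at time $k$:

- a *vertex conflict*, $v_a[k]=v_b[k]\neq g$;
- a *following conflict*, $v_a[k]=v_b[k+1]\neq g$.

An agent senses which adjacent nodes are occupied and which one, if any, is the goal. A *directed cast* towards an adjacent node $u$ reaches the agents on $u$ and, if $u$ is unoccupied, those on all neighbors of $u$. A *broadcast* travels in this way along every incident edge, and the other agents it reaches are *in range*. Recipients know through which node a message arrived.

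The *makespan* is the first time at which all agents are at $g$. The *fuel* of an agent is the number of its moves.

## 3 Algorithm Design

We restate Algorithms 1 and 2 of [9] as rules, giving the original line numbers. Each active agent $a$ either has a *leader* $L_a$, which is another active agent, or is a *head*. We call an active agent a *follower* if it has a leader and is not at $g$. Leaders change only where a rule says so.

- **Head** (Alg. 1, lines 8–18; Alg. 2, lines 4–6). A head outside $g$ moves to $g$ if it is adjacent. Otherwise it runs one step of the solver, which returns its current node or an adjacent one, $D$. If $D$ is its current node, it stays. If $D$ is unoccupied, it *announces* $D$ by a directed cast and moves there. If another agent occupies $D$, both stay. That agent takes over the head role and the solver state, and becomes the leader of the former head.

Every follower $a$ that is not taking over the head role uses the first of the following rules that applies.

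- **Yield** (Alg. 2, lines 7–9). If the head is outside $g$, and $a$ is adjacent to the head or to the announced node, then $a$ stays and takes that head as its leader.
- **Exit** (lines 10–12). If $a$ is adjacent to $g$, it moves there.
- **Wait** (lines 13–15). If $a$ is adjacent to its leader, it stays.
- **Compete** (lines 16–23). Agent $a$ competes for $u=v^{prev}_{L_a}$. It selects as winner the least among itself and those competitors $c$ for $u$ such that $c$ and $L_c$ are in its range. If $a$ wins, it moves to $u$. Otherwise it stays and takes the winner as its leader.

All moves are simultaneous. Each agent that moved then sends a directed cast towards the node it left, and all running agents broadcast their status (Alg. 1, lines 21–28). An agent that reaches $g$ sends these messages and halts, after which no agent waits for it. A newly activated agent takes as leader the agent whose status it hears, and becomes a head if it hears none (lines 1–5).

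The adjacency conditions in Yield and Wait are the message tests of the pseudocode. Indeed, a message arrives through an occupied node only if its sender stands there, and an announcement of $D$ reaches exactly the agents adjacent to $D$.

### 3.1 Mathematical Analysis

Let $x_0=s,x_1,\dots,x_{k_g-1}$ be the positions of a lone agent running the solver until it is first adjacent to $g$, and put $x_k=g$ for $k\geq k_g$. If it never becomes adjacent to $g$, put $k_g=\infty$. As in [9], the solver takes no account of other agents. If it is randomized, we fix its random choices.

At time $k$, call the nodes $x_0,\dots,x_k$ *visited*, and give each visited node $u$ the *height*

$$\tau_k(u)=\max\{\,j\leq k : x_j=u\,\}.$$

Write $u\to_k w$ if $u$ and $w$ are adjacent visited nodes with $\tau_k(u)<\tau_k(w)$. Heights serve only the analysis, and the agents do not compute them.

The node $x_k$ is the highest at time $k$. The only change at time $k+1$ is that $x_{k+1}$ is raised to the top. Therefore

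$$u\to_k w\ \text{ and }\ u\neq x_{k+1}\quad\Longrightarrow\quad u\to_{k+1}w. \tag{1}$$

**Lemma 1.** *At every time $k$:*

*(a) there is exactly one head, and it is at $x_k$;*

*(b) no conflict has occurred so far;*

*(c) every follower $a$, with leader $b$, satisfies*

$$v_a\to_k v_b\qquad\text{or}\qquad v_a\to_k v_b^{prev}\to_k v_b\ \text{ with } v_b^{prev}\text{ unoccupied.}$$

*Proof.* At time $0$, the only active agent is a head at $s=x_0$. Assume the lemma at time $k$. Unprimed positions refer to time $k$ and primed ones to time $k+1$.

*Step 1: (a) and (b) are preserved.* A competing agent $a$ is not adjacent to its leader, since neither Exit nor Wait applied. By (c), the node $u$ it competes for is unoccupied, and

$$v_a\to_k u\to_k v_{L_a}. \tag{2}$$

The leader has just left $u$, so $a$ knows $u$ from its directed cast. By (2), the competitors for $u$ stand on lower neighbors of $u$ and their leaders on higher ones. Each competitor thus has the other competitors and all these leaders in range through $u$. They therefore agree on the winner, and exactly one of them enters $u$.

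If the head enters a node other than $g$, that node is unoccupied and announced. All followers adjacent to it yield, so none competes for it. Hence a node other than $g$ is entered only if it is unoccupied, and by at most one agent. A newly activated agent merely replaces the one that left $s$. This proves (b).

A newly activated agent hears exactly the agent it replaces. Either the latter occupies the only neighbor of $s$ and blocks all other messages, or that neighbor is $g$ and all earlier agents have halted. So activation creates no head, and the Head rule gives (a).

*Step 2: every move goes up,* that is,

$$v_a'\neq v_a\quad\Longrightarrow\quad v_a\to_{k+1}v_a'. \tag{3}$$

A moving head goes to the highest node, $x_{k+1}$. So does an exiting follower: by (c) it stands on a visited neighbor of $g$, which forces $x_{k+1}=g$. For the winner of a competition, (3) follows from (2) and (1). Here $v_a\neq x_{k+1}$, because a follower on $x_{k+1}$ takes over the head role and does not compete.

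*Step 3: (c) is preserved.* Let $a$ be a follower at time $k+1$, and let $b$ be its leader at that time. The table lists all possibilities. Each gives an arrow from $v_a'$ to $v_b$ or to $v_b'$.

| Agent $a$ | Leader $b$ | Arrow | Reason |
|---|---|---|---|
| gave up the head role | the new head | $v_a'\to_{k+1}v_b'$ | $v_b'=x_{k+1}$ |
| yielded next to the head | the head at time $k$ | $v_a'\to_k v_b$ | $v_b=x_k$ |
| yielded to an announcement | the head | $v_a'\to_{k+1}v_b'$ | $v_b'=x_{k+1}$ |
| waited | unchanged | $v_a'\to_k v_b$ | (c) |
| won $u$ | unchanged | $v_a'=u\to_k v_b$ | (2) |
| lost $u$ | the winner | $v_a'\to_k u=v_b'$ | (2) |
| was activated | the agent that left $s$ | $v_a'=s\to_{k+1}v_b'$ | (3) |

By Step 1, $v_a'\neq x_{k+1}$, so (1) shows that all these arrows are valid at time $k+1$. If $v_a'\to_{k+1}v_b'$, we are done. Otherwise the arrow ends at $v_b\neq v_b'$, and (3) gives

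$$v_a'\to_{k+1}v_b\to_{k+1}v_b'.$$

No agent has entered $v_b$, since it was occupied. No agent has been activated there, since $v_b$ has both a lower and a higher neighbor, whereas $s$ is a leaf. Thus $v_b$, which is now the previous node of $b$, is unoccupied at time $k+1$. ∎

**Theorem 1** (Rau et al. [9])**.** *The algorithm never produces a vertex or following conflict. If the solver, run by a lone agent, first reaches a neighbor of $g$ at time $k_g-1$, then the makespan for $n$ agents is at most $k_g+2(n-1)$.*

*Proof.* By Lemma 1, there are no conflicts, and the head is at $g$ from time $k_g$ on. From then on, no agent yields or takes over the head role. It suffices to show that if some agent is outside $g$ at a time $k\geq k_g$, then a further agent arrives within two steps.

At such a time there is a follower, because $s$ holds an active agent as long as inactive ones remain. Let $a$ be the follower on the highest node. By (c), its leader stands higher still, so the leader is not a follower and must be at $g$. If $a$ is adjacent to $g$, it exits at once. Otherwise, by (c), it competes for a neighbor of $g$. The winner moves there and exits in the next step. ∎

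Let $M_{Algo}(n)$ be the makespan of the algorithm. Let $M_{FK}(n)$ be the least makespan that agents with full knowledge of the maze can achieve without conflicts.

**Theorem 2** (cf. [9, Theorem 2])**.** *Suppose that $k_g<\infty$, as holds for a complete solver, and let $\ell$ be the distance from $s$ to $g$. If $\ell=1$, then $M_{Algo}(n)=M_{FK}(n)=n$. If $\ell\geq2$, then*

$$M_{Algo}(n)=k_g+2(n-1)\qquad\text{and}\qquad M_{FK}(n)=\ell+2(n-1).$$

*Consequently, $M_{Algo}(n)/M_{FK}(n)$ is either identically $1$ or strictly decreasing with limit $1$.*

*Proof.* Let $\ell=1$. At most one agent can leave $s$ per step, and under the algorithm one moves to $g$ in every step.

Let $\ell\geq2$. Theorem 1 gives both upper bounds, the second by using a solver that follows a shortest path.

For the lower bounds, consider a node $w\notin\{s,g\}$. In a run without conflicts, visits to $w$ by distinct agents are at least two steps apart. So if every agent passes through $w$, and none does so before time $t$, then the last one first gets there no earlier than $t+2(n-1)$.

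Under the algorithm, agents outside $g$ stand only on visited nodes, by Lemma 1. We may therefore take $w=x_{k_g-1}$, the only neighbor of $g$ ever visited, and $t=k_g-1$. One further move is then needed. For an arbitrary strategy, take $w$ to be the neighbor of $s$ and $t=1$. Then $\ell-1$ further moves are needed.

The ratio thus equals $1+(k_g-\ell)/(\ell+2(n-1))$, where $k_g\geq\ell$. ∎

### 3.2 Fuel Analysis

Fuel is evaluated by simulation in [9]. The heights give a bound that does not depend on $n$.

**Corollary 1.** *If $k_g<\infty$, then every agent makes at most $k_g$ moves.*

*Proof.* The height of an agent's current node never decreases, and by (3) it increases with every move. Heights outside $g$ lie in $\{0,\dots,k_g-1\}$. Hence at most $k_g-1$ moves precede the move to $g$. ∎

## 4 Conclusion

We have reproved the makespan and collision guarantees of [9] without changing the algorithm or its assumptions. When nodes are ordered by the solver's latest visit, every follower stands below its leader and within two edges of it. Once the head has arrived, the highest follower therefore forces another arrival within two steps. The proof uses synchronous moves and reliable messages, and it remains open whether a similar invariant holds when these assumptions are relaxed.
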